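# Whatever the Simulator: Forcing Dependent Returns through Small Perturbations in Joint MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint distributional reinforcement learning studies the covariance between the returns of different actions, sampled by rewinding a simulator and replaying its random numbers. This covariance depends on how the simulator is programmed, and not only on the Markov decision process (MDP). We ask whether some dependence survives every implementation. Take any MDP with $n$ states and $N$ actions, and randomly perturb its transitions by a fixed small amount. We prove that, with high probability, all counterfactual branches merge in expected time polynomial in $n$ and $N$. The bound holds simultaneously for every deterministic policy and every simulator, including those designed after seeing the perturbation. For inverse-polynomial perturbations it is quasi-polynomial. Earlier work established merging for almost every transition matrix, without a rate. Consequently, with deterministic rewards and beyond a polynomial horizon, all action returns are almost perfectly correlated. Examples show that eventual merging alone is compatible with almost perfect anticorrelation over exponentially long horizons.

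## 1 INTRODUCTION

An MDP with transition kernel $P$ and discount factor $\gamma\in(0,1)$ determines the law of the return $Z^\pi(s,a)$ obtained by playing $a$ at $s$ and following a policy $\pi$ afterwards. It does not determine the joint law of $Z^\pi(s,1),\dots,Z^\pi(s,N)$, because only one action is ever played.

**Joint returns.** The paper *Beyond Marginals* [BM] proposes to learn this joint law and its covariance matrix $\Sigma^\pi(s)$. It samples counterfactual outcomes by restoring a simulator's random number generator, and it calls a state critical when the effective rank of $\Sigma^\pi(s)$ is away from its extremes. It also argues that dependence between returns is intrinsic to many MDPs. We examine the strongest reading of that claim: *can an MDP force its returns to be dependent, however its simulator is written?*

### 1.1 MOTIVATION

For some MDPs, the programmer has complete control.

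**Example 1.** *Let states and actions be bits, let every transition be uniform, and let the reward equal the state. The policy always plays $0$. Given a fair bit $U$, a simulator may return either $U$ or $s\oplus a\oplus U$ as the next state. The two returns have correlation $+1$ in the first case and $-1$ in the second, for every $\gamma$.*

Such examples are exceptional. Answering a question of Grimmett & Holmes (2026), Luongo (2026) showed that for almost every positive transition matrix, trajectories driven by the same random maps eventually merge. This does not say what happens at any given horizon.

**Example 2.** *Let all rows of $P$ equal a single random probability vector. Almost surely, every simulator eventually merges all branches. Yet, with constant probability, some simulator keeps two returns almost perfectly anticorrelated at all horizons $o(2^n)$ (Proposition 1).*

### 1.2 CONTRIBUTION

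- We bound the merging time of a smoothed MDP uniformly over simulators and deterministic policies. The bound is polynomial for perturbations of fixed size and quasi-polynomial for those of inverse-polynomial size. To our knowledge, no subexponential bound was known, even for a single dense random matrix.
- We deduce horizon-free bounds on return gaps, and show that the effective rank collapses at every state.
- We show that the rows cannot all share one perturbation, and that a polynomial bound must have degree at least $3/2$ in $n$.

## 2 COALESCENCE UNDER EVERY SIMULATOR

### 2.1 SIMULATORS AND SMOOTHED MDPS

**Assumption 1.** *The state space is $\mathcal S=[n]$ with $n\ge2$, the action space is $[N]$, and rewards lie in $[r_{\min},r_{\max}]$. Policies are stationary and deterministic.*

**Assumption 2.** *The kernel is $P(y\mid s,a)=\xi_{s,a,y}/\sum_z\xi_{s,a,z}$, where the weights $\xi_{s,a,y}\in[0,1]$ are independent and have densities bounded by $\phi$.*

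**Example 3.** *Given any kernel $P_0$ and $\alpha\in(0,1]$, take $\xi_{s,a,y}=\frac12\big(P_0(y\mid s,a)+\alpha\zeta_{s,a,y}/n\big)$, with the $\zeta_{s,a,y}$ independent and uniform on $[1,2]$. Then $\phi=2n/\alpha$. Each row moves by at most $2\alpha$ in total variation, and every transition probability is at least $\alpha/(3n)$.*

**Definition 1** (Simulator). *A simulator consists of i.i.d. seeds $U_0,U_1,\dots$ and measurable functions $g,h$ such that $g(s,a,U_t)$ and $h(s,a,U_t)$ have the prescribed reward and next-state laws. Branch $a$ starts at $s$, plays $a$, and then follows $\pi$. All branches use the seed $U_t$ at time $t$. The discounted reward of branch $a$ is $Z^\pi(s,a)$.*

**Definition 2** (Coalescence time and spread). *Let $F_t$ be the random map $x\mapsto h(x,\pi(x),U_t)$. Let $\tau$ be the first $t$ for which applying $F_1,\dots,F_t$ in order gives a constant map. With $\nu^\pi$ the stationary distribution under $\pi$, set*
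$$T^\pi=\sup_{\text{simulators}}\mathbb E\tau,\qquad \sigma^\pi=n\min_y\nu^\pi(y)\in(0,1].$$

The supremum is taken after $P$ has been drawn.

### 2.2 A UNIFORM BOUND

Our main result is proved in Appendix A. Here $\log$ has base two.

**Theorem 1** (Uniform coalescence). *There is an absolute constant $C$ such that the following holds under Assumptions 1 and 2. For any $\Lambda\ge2nN\phi$, with probability at least $1-1/\Lambda$, all transition probabilities are at least $\Lambda^{-4}$ and every policy satisfies*
$$T^\pi\le\Lambda^{C\min\{\log n,\ \log(2/\sigma^\pi)\}}.$$

**Corollary 1.** *With probability $1-O(1/n)$:*

1. *In Example 3, $\max_\pi T^\pi\le(nN/\alpha)^{O(\log(2/\alpha))}$.*
2. *For the random matrix of Grimmett & Holmes (2026), which has $N=1$ and weights uniform on $[0,1]$, we have $T^\pi\le n^{O(1)}$.*

*Proof.* In the first case $\sigma^\pi\ge\alpha/3$. In the second, Hoeffding's inequality gives $P^2(x,y)\ge n^{-2}\sum_z\xi_{x,z}\xi_{z,y}\ge1/(5n)$ for all $x,y$, except with exponentially small probability. Hence $\sigma^\pi\ge1/5$. $\square$

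**Remark 1.** The theorem cannot be proved one pair of branches at a time. Two distributions with all masses at most $1/2$ can be coupled so that they never agree. The proof must use the fact that one seed moves all states at once.

The argument follows the number of surviving branches. If this number decreases slowly, a martingale identity produces many approximate linear relations among the entries of $P$. We arrange for these relations to have short descriptions, so that a union bound excludes them.

## 3 CONSEQUENCES FOR JOINT MOMENTS

For $N\ge2$, the normalized effective rank used in [BM] is $\mathrm{erank}(\Sigma)=(e^{\mathrm{Ent}}-1)/(N-1)$. Here $\mathrm{Ent}$ is the entropy, in nats, of the eigenvalues of $\Sigma/\mathrm{tr}\,\Sigma$. The following is proved in Appendix B.

**Theorem 2** (Forced dependence). *Suppose Assumption 1 holds and all transition probabilities are at least $p>0$. For every simulator, policy, state $s$ and pair of actions $a,a'$,*
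$$\mathbb E\big(Z^\pi(s,a)-Z^\pi(s,a')\big)^2\le4(r_{\max}-r_{\min})^2(T^\pi)^2.$$
*Suppose also that rewards are deterministic and $x\mapsto r(x,\pi(x))$ is not constant. If $\kappa:=4(1-\gamma)T^\pi/p\le1$, then*
$$\mathrm{Corr}\big(Z^\pi(s,a),Z^\pi(s,a')\big)\ge1-\kappa,\qquad \mathrm{erank}(\Sigma^\pi(s))\le\frac{(eN/\kappa)^\kappa-1}{N-1}.$$

In Example 3 with fixed $\alpha$, all correlations are therefore at least $1-(1-\gamma)\,\mathrm{poly}(n,N)$. Beyond a polynomial horizon, no simulator makes any state critical at a fixed threshold. This includes optimal deterministic policies, although they depend on the perturbation.

## 4 SIMULATORS THAT DELAY COALESCENCE

Both results of this section are proved in Appendix C.

**Proposition 1** (Identical rows). *Let $N=2$, and let every row of $P$ equal the same vector of $n$ normalized, independent, uniform $[0,1]$ weights. Almost surely, every simulator has $\tau<\infty$ with probability one. However, with probability at least $1/2-o(1)$, there are a $\{0,1\}$-valued reward function, a policy and a simulator such that, for all $s$ and $\gamma$,*
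$$\mathrm{Corr}\big(Z^\pi(s,1),Z^\pi(s,2)\big)\le-1+\frac{6\cdot2^{-n}}{1-\gamma}.$$

**Proposition 2** (A polynomial delay). *Let $N=1$ and let the weights be independent and uniform on $[1/2,1]$. With probability $1-O(1/n)$, we have $T^\pi\ge n^{3/2}/(10\sqrt{\ln n})$.*

## 5 CONCLUSION

The joint law of returns depends on the simulator, but a perturbed MDP limits that freedom. At long horizons it forces almost perfect correlation under every implementation, and for perturbations of fixed size a polynomial horizon suffices. In this regime, return dependence is a property of the MDP itself, and a fixed threshold on the effective rank no longer distinguishes between states.

## A PROOF OF THEOREM 1

We suppress the policy and write $P,\nu,\sigma$ for its transition matrix, stationary distribution and spread. For a fixed policy, the rows of $P$ are independent. Put $p=\Lambda^{-4}$. Constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the Euclidean norm.

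We identify a map with its $0/1$ stochastic matrix and compose from left to right. Thus $xG$ is the image of the state $x$, and $\nu G$ is the image of the measure $\nu$. The rank of $G$ is the size of its image.

### A.1 PROPERTIES OF THE PERTURBED MATRIX

Nothing in this subsection involves a simulator. Call sets $A_1,\dots,A_m\subset\mathcal S$ *free* if their indicators and the all-ones vector are linearly independent.

**Lemma 1.** *For $m\ge1$ free sets and any state $x$, the vector $(P(x,A_i))_{i\le m}$ has density at most $\Lambda^{2m}$.*

*Proof.* Let $\xi$ be the weights of row $x$. The linear forms $\xi(A_1),\dots,\xi(A_m),\xi(\mathcal S)$ have a nonzero integer minor of order $m+1$. Conditioning on the weights outside this minor shows that their joint density is at most $\phi^{m+1}$. Dividing the first $m$ forms by $z=\xi(\mathcal S)$ and integrating out $z$ gives density at most $\int_0^n\phi^{m+1}z^m\,dz\le\Lambda^{2m}$. $\square$

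For $1\le k<n$, put $J=\lfloor(n-1)/k\rfloor$, so that $n/2\le Jk<n$. A *$k$-frame* is a sequence of maps $K_j=G_0f_j$, $j\le J$, such that $G_0$ has rank at most $k$ and the image of each $K_j$ contains a state outside the earlier images. Only the restriction of $f_j$ to the image of $G_0$ matters. There are therefore at most $n^{2n}$ frames for each $k$.

**Lemma 2.** *Fix a policy, a $k$-frame, and free sets $A_1,\dots,A_m$ with $Jm\le n$. Fix functions $\theta_{ji}$ on the simplex that are $1$-Lipschitz in $\ell_1$. For $0<\varepsilon<1$,*
$$\Pr\big[P\ge p\text{ entrywise, and }|\nu K_jP\mathbf 1_{A_i}-\theta_{ji}(\nu)|\le\varepsilon\text{ for all }j,i\big]\le\Lambda^{O(n)}\varepsilon^{Jm}.$$

*Proof.* The difficulty is that $\nu$ depends on $P$. The set of probability vectors with entries at least $p$ contains an $\ell_1$ $\varepsilon$-net of size at most $(5/\varepsilon)^{n-1}$. On the stated event, some net point $\hat\nu$ satisfies
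$$|\hat\nu K_jP\mathbf 1_{A_i}-\theta_{ji}(\hat\nu)|\le3\varepsilon\quad\text{for all }j,i,\qquad \|\hat\nu P-\hat\nu\|_1\le2\varepsilon.$$

Fix $\hat\nu$. Choose $x_j$ in the image of $K_j$ and outside the earlier images, and choose $x_{J+1}$ outside all the images. Reveal all other rows of $P$, and then rows $x_1,\dots,x_{J+1}$ in order.

The $m$ inequalities with index $j$ involve no row revealed after $x_j$, and row $x_j$ has coefficient at least $p$. By Lemma 1, their conditional probability is at most $(6\varepsilon\Lambda^2/p)^m$. In the same way, the last inequality imposes $n-1$ constraints on row $x_{J+1}$. Summing over the net gives $(5/\varepsilon)^{n-1}(6\varepsilon\Lambda^6)^{Jm+n-1}$. $\square$

We need two further pieces of notation. First, for $10^8\le k<n$, set
$$b=\min\{\lfloor k/100\rfloor,\lfloor n^{1/3}\rfloor\},\qquad L=\lfloor k/(100b)\rfloor,\qquad q=\lfloor b/16\rfloor.$$
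Then
$$k/200\le Lb\le k/100,\qquad JLb\ge n/400\ge b^2,\qquad b\ge400,\qquad q\ge b/32.\tag{1}$$

Second, let $B\subset\mathcal S$ have size $k$. Let $X$ be a $0/1$ matrix with rows indexed by $B$ and with $k$ columns, and let $|X|$ be its number of ones. Consider the span of eigenvectors of $XX^T$ for its $q$ smallest eigenvalues. Choose a largest $q\times q$ minor, in absolute value, of a basis of this space. Cramer's rule then gives $q$ *pivots* $i\in B$ and row vectors $v_i$ in the space with
$$v_i(i)=1,\qquad v_i(i')=0\text{ for all other pivots }i',\qquad\|v_i\|_\infty\le1.$$
We break ties by a fixed rule, so these objects depend only on $X$. Given injections $H'_j:B\to\mathcal S$ for $j\le J':=\lceil n/(2k)\rceil$, call $(j,i)$ *fresh* if $i$ is a pivot and $iH'_j\notin\bigcup_{j'<j}BH'_{j'}$.

Write $\mathrm{sv}_d$ for the $d$-th largest singular value.

**Lemma 3.** *There is $\varepsilon=\Lambda^{-O(1)}$ such that, with probability at least $1-1/\Lambda$, all transition probabilities are at least $p$ and the following hold for every policy.*

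**(a)** *Some column sum of $P$ differs from $1$ by more than $\varepsilon$.*

**(b)** *For every $k<n$, every $k$-frame, and every map $D$ of rank at least $\max\{2,k/2\}$, we have $\max_j\|\nu K_jPD-\nu D\|>\varepsilon$.*

**(c)** *Let $10^8\le k<n$. Take any $k$-frame and any sets $A_{l,i}$, $l\le L$, $i\le b$, whose sizes sum to less than $n$ and which include a free family of at least $Lb/4$ sets. Then the $JL\times b$ matrix $Y_{(j,l),i}=\nu K_jP\mathbf 1_{A_{l,i}}$ has $\mathrm{sv}_{q+1}(Y)>\varepsilon$.*

**(d)** *Let $10^8\le k<n$. Take any $B$, $X$ and injections $H'_j$ as above, and any family $\mathcal F$ of disjoint nonempty sets that do not cover $\mathcal S$. Let $E$ be $|\mathcal F|$ times the number of fresh pairs. If $E\ge10^{-5}(n+|X|)$, then $|v_iH'_jP\mathbf 1_A|>\varepsilon$ for some fresh $(j,i)$ and some $A\in\mathcal F$.*

*Proof.* A transition probability below $p$ requires a weight below $np$. The probability that such a weight exists is at most $n^3N\phi p\le1/(8\Lambda)$. In what follows, the choices of policy, $k$ and frame contribute a factor $\Lambda^{O(n)}$.

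(a) Condition on all rows but one. By Lemma 1, the failure probability for a fixed policy is at most $(2\varepsilon\Lambda^2)^{n-1}$.

(b) Select $m=\lceil k/4\rceil\le\operatorname{rank}D-1$ nonempty fibers $A_i$ of $D$. They are free, and $n/8\le Jm\le n$. Apply Lemma 2 with $\theta_{ji}(\nu)=\nu(A_i)$ and sum over the $n^n$ maps $D$. The failure probability is at most $\Lambda^{O(n)}\varepsilon^{n/8}$.

(c) There are at most $(n^2+1)^n$ families $(A_{l,i})$. In each, select $m=\lceil Lb/4\rceil$ free sets. By (1), $n/1600\le Jm\le n$.

Suppose $\mathrm{sv}_{q+1}(Y)\le\varepsilon$. Since $\|Y\|_F\le\sqrt n$, its truncated singular value decomposition is a product of a $JL\times q$ matrix and a $q\times b$ matrix, both with entries in $[-n,n]$. Round these entries toward zero to multiples of $\varepsilon/(2n^2)$. It follows that $Y$ is entrywise within $2\varepsilon$ of a member of a fixed list of at most $(5n^3/\varepsilon)^{q(JL+b)}$ matrices. By (1),
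$$q(JL+b)\le2qJL\le JLb/8\le Jm/2.$$
For each member of the list, apply Lemma 2 with constant targets to the entries indexed by the selected sets. The failure probability is at most $\Lambda^{O(n)}\varepsilon^{n/3200}$.

(d) Fix the data. Reveal the rows of $P$ that are not of the form $iH'_j$ with $(j,i)$ fresh. Then reveal the remaining rows in increasing order of $j$.

Row $iH'_j$ has coefficient one in $v_iH'_jP\mathbf 1_A$. Every other row in this expression is the image under $H'_j$ of a nonpivot. By injectivity and the definition of freshness, that row has already been revealed. By Lemma 1, all $E$ expressions lie in $[-\varepsilon,\varepsilon]$ with probability at most $(2\varepsilon\Lambda^2)^E$.

There are $\Lambda^{O(d)}$ choices of data with $n+|X|=d$. Indeed, $X$ is specified by listing its ones, the injections by $J'k\le2n$ states, and $B$ and $\mathcal F$ by labeling the states. The failure probability is therefore at most
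$$\sum_{d\ge n}\Lambda^{O(d)}(2\varepsilon\Lambda^2)^{10^{-5}d}.$$

Take $\varepsilon=\Lambda^{-C_1}$ with a sufficiently large absolute constant $C_1$. The four bounds then sum to at most $1/(2\Lambda)$. $\square$

### A.2 HALVING THE NUMBER OF BRANCHES

From now on, fix an MDP satisfying Lemma 3, a policy and a simulator. All probabilities refer to the seeds.

A *word* of length $t$ is a product of $t$ independent copies of $F_1$, so its mean is $P^t$. Let $k(t)$ be the lower median of its rank. This function is nonincreasing.

Put $t_{\rm mix}=\lceil2/p^2\rceil$. Doeblin's bound gives $|P^{t_{\rm mix}}(x,y)-\nu(y)|\le(1-p)^{t_{\rm mix}}\le p/2$. Hence
$$\nu(y)/2\le P^{t_{\rm mix}}(x,y)\le2\nu(y).\tag{2}$$
Set
$$t_0=\max\{\lceil n/\varepsilon\rceil,\ \lceil10^4n/p\rceil t_{\rm mix}\}=\Lambda^{O(1)}.$$
By Lemma 3(a), a single map fails to be bijective with probability at least $\varepsilon/n$. Thus $k(t_0)<n$.

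**Lemma 4.** *For positive integers $u,M$, there is a length at most $Mu$ with the following property. If $D$ is a word of that length and $W$ is an independent word of any length at most $u$, then $\mathbb E\|\nu WD-\nu D\|^2\le1/M$.*

*Proof.* Let $e_t=\mathbb E\|\nu D\|^2\in[0,1]$ for a word $D$ of length $t$. Since $\mathbb E[\nu WD\mid D]=\nu D$, a word $W$ of length $u'$ satisfies $\mathbb E\|\nu WD-\nu D\|^2=e_{t+u'}-e_t$. So $e_t$ is nondecreasing, and one of the increments $e_{iu+u}-e_{iu}$, $0\le i<M$, is at most $1/M$. $\square$

We repeatedly use the following *selection rule*: an event of probability at least $\lambda$ contains an outcome at which a given nonnegative variable is at most $1/\lambda$ times its mean.

In particular, suppose $G_0$ has rank at most $k<n$, and let $\psi\ge0$ be a function of a single map $F$. Any prescribed state lies in the image of $G_0F$ with probability at least $p$. Prescribing uncovered states one after another gives a $k$-frame $K_j=G_0f_j$ with
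$$\psi(f_j)\le\mathbb E\psi(F)/p\quad\text{for every }j.\tag{3}$$

Let $M=\lceil\Lambda^{C_2}\rceil$, where the absolute constant $C_2$ is chosen last and is sufficiently large.

**Lemma 5.** *If $t\ge t_0$, then $k(5Mt)=1$ or $k(5Mt)<k(t)/2$.*

*Proof.* Suppose not, and put $k=k(t)<n$. Take independently a word $G_0$ of length $t$, single maps $F,F'$, and a word $D$ from Lemma 4 with $u=5t$. With probability at least $1/4$, we have $\operatorname{rank}G_0\le k$ and $\operatorname{rank}D\ge\max\{2,k/2\}$. Select such $G_0,D$ with
$$\mathbb E_{F,F'}\|\nu G_0FF'D-\nu D\|^2\le4/M.$$
By (3) and Jensen's inequality in $F'$, some $k$-frame satisfies $\|\nu K_jPD-\nu D\|^2\le4/(pM)\le\varepsilon^2$ for all $j$. This contradicts Lemma 3(b). $\square$

### A.3 REDUCING THE NUMBER BY A POWER OF $n$

Lemma 5 already gives a quasi-polynomial bound. The polynomial bound needs a faster decrease.

**Lemma 6.** *Suppose $\sigma\ge n^{-1/12}$, $t\ge t_0$ and $k(5Mt)\ge10^8/\sigma$. Then $k(5Mt)<n^{-1/12}k(t)$.*

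*Proof.* Suppose instead that $k(t)\le n^{1/12}k(5Mt)$. We will find $q$ independent signed measures on the surviving branches that almost vanish when pushed into the future. We will then show that this contradicts Lemma 3(d).

**Step 1: fixing a past and a future.** The interval $[t,2t]$ contains at least $10^4n/\sigma$ consecutive blocks of length $t_{\rm mix}$. Over one of them, say $[t_1,t_1+t_{\rm mix}]$, the expected rank decreases by at most $\sigma/10^4$.

Take independently words $G_0,G$ of length $t_1$, words $H,H'$ of length $t_{\rm mix}$, single maps $F,F',F''$, and a word $D$ from Lemma 4 with $u=5t$. Since $2t_1+2t_{\rm mix}+3\le5t$, the variable
$$\mathrm{err}=\|\nu G_0FF'HGH'F''D-\nu D\|^2+\|\nu GH'F''D-\nu D\|^2$$
has mean at most $2/M$.

By the symmetry of $G_0$ and $G$, the conditions
$$\operatorname{rank}G_0\le\operatorname{rank}G\le k(t),\qquad\operatorname{rank}D\ge k(5Mt)$$
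hold with probability at least $1/16$. By Markov's inequality, the further condition
$$\mathbb E_H[\operatorname{rank}G-\operatorname{rank}HG]+\mathbb E_H[\operatorname{rank}G-\operatorname{rank}GH]\le\sigma/32\tag{4}$$
fails with probability less than $1/100$. Both terms in (4) are nonnegative. Select $G_0,G,D$ satisfying all these conditions, such that the conditional mean of $\mathrm{err}$ is at most $40/M$.

Let $B$ be the image of $G$, and put $k=|B|$, $w=\nu G$ and $k'=\operatorname{rank}D$. Then
$$\mathbb E\|wH'F''D-\nu D\|^2\le40/M.\tag{5}$$
If $k<k'$, then $wH'F''D$ always vanishes at a state where $\nu D\ge p$, contrary to (5). Hence
$$10^8/\sigma\le k'\le k<n,\qquad k\le n^{1/12}k'.\tag{6}$$
Define $J,J',b,L,q$ using this $k$. By (3), Jensen's inequality in $F'$, and the triangle inequality, some $k$-frame satisfies
$$\mathbb E\|(\nu K_jPHG-w)H'F''D\|^2\le80/(pM)\quad\text{for all }j.\tag{7}$$

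**Step 2: finding the signed measures.** Draw independent copies $H_1,\dots,H_L$ of $H$ and an independent uniform $b$-subset $I\subset B$. For $i\in I$, put $A_{l,i}=\{y:yH_lG=i\}$. The sizes of these sets have expected sum $Lnb/k\le n/100$.

Call $i\in B$ *light* if $w(i)\le4/k$. At least $3k/4$ elements are light. By (4), the image of $H_lG$ contains at least $k/2$ light elements in expectation. For each such element $i$, let $y_{l,i}$ be the least state with $y_{l,i}H_lG=i$. Call $(l,i)$ *private* if $i\in I$ and $y_{l,i}H_{l'}G\notin I$ for all $l'\ne l$.

Given $H_l$, the probability that $i\in I$ is $b/k$. Given this event too, (2) shows that for $l'\neq l$,
$$\Pr[y_{l,i}H_{l'}G\in I]\le2w(i)+b/k\le2b/k.$$
The sum over $l'$ is at most $1/50$. The number of private pairs thus has mean at least $0.49Lb$, and it never exceeds $Lb$. It is therefore at least $Lb/4$ with probability at least $0.32$.

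Consequently, with probability at least $1/4$, there are at least $Lb/4$ private pairs and the sizes sum to less than $n$. On this event, the sets indexed by private pairs are free. Each contains a state belonging to no other, and some state belongs to none.

Let $\Delta$ be the matrix with rows $\nu K_jPH_lG-w$, regarded as vectors on $B$. By (7), we can select $H_1,\dots,H_L,I$ in the above event so that
$$\mathbb E_{H',F''}\|\Delta H'F''D\|_F^2\le320n/(pM).\tag{8}$$
The columns $I$ of $\Delta+\mathbf 1w$ form the matrix $Y$ of Lemma 3(c). Since $\mathbf 1w$ has rank one,
$$\mathrm{sv}_q(\Delta)\ge\mathrm{sv}_{q+1}(\Delta+\mathbf 1w)\ge\mathrm{sv}_{q+1}(Y)>\varepsilon.$$
Let $\Pi$ be the orthogonal projection onto the top $q$ right singular vectors of $\Delta$. Then $\|\Pi u\|\le\|\Delta u\|/\varepsilon$ for every $u\in\mathbb R^B$.

**Step 3: obtaining a short description.** Let $\mathcal F$ consist of the $\lfloor k'/2\rfloor$ nonempty fibers of $D$ with the smallest stationary masses. Each has mass at most $2/k'$. Put $\eta=\varepsilon/(2n^2)$, and call $u\in\{0,1\}^B$ *admissible* if
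$$\|\Pi u\|\le\eta\quad\text{and}\quad wu\le3/k'.$$
Let $\beta(H')$ be the probability over $F''$ that $(H'F''\mathbf 1_A)|_B$ is inadmissible for some $A\in\mathcal F$. Each $\mathbf 1_A$ is a column of $D$. So (5), (8) and Markov's inequality give
$$\mathbb E\beta(H')\le\frac{320n}{pM\varepsilon^2\eta^2}+\frac{40n^2}{M}\le\frac{\Lambda^{O(1)}}M.\tag{9}$$

Among the admissible vectors, choose a basis of their span with maximal volume. Pad it with zero columns to form a $k\times k$ matrix $X$. By Cramer's rule, every admissible vector equals $Xz$ for some $z$ with $\|z\|_\infty\le1$. Since $w\ge\sigma/n$ on $B$, each column has at most $3n/(\sigma k')$ ones. Hence
$$|X|\le\min\{k^2,\ 3nk/(\sigma k')\}.\tag{10}$$

We have $\|\Pi X\|_F\le\sqrt k\,\eta$. By the Courant–Fischer theorem, the $q$ smallest eigenvalues of $XX^T$ are at most $k\eta^2$. The pivot vectors of $X$ therefore satisfy $|v_iu|\le k^{3/2}\eta\le\varepsilon/2$ for every admissible $u$. They also satisfy $|v_iu|\le n$ for every $0/1$ vector $u$. Averaging over $F''$ gives
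$$|v_iH'P\mathbf 1_A|\le\varepsilon/2+n\beta(H')\quad\text{for all pivots }i\text{ and all }A\in\mathcal F.\tag{11}$$

**Step 4: producing too many relations.** We choose values $H'_1,\dots,H'_{J'}$ of $H'$ in turn. At each stage, the earlier images of $B$ cover fewer than $n/2$ states. By (2), each pivot lands outside them with probability at least $\sigma/4$. So at least $\sigma q/8$ pivots do so with probability at least $\sigma/8$.

By (4), $H'$ fails to be injective on $B$ with probability at most $\sigma/32$. We can thus select $H'_j$ injective on $B$, with at least $\sigma q/8$ fresh pairs, and with
$$\beta(H'_j)\le16\,\mathbb E\beta(H')/\sigma\le\varepsilon/(2n).$$
The last inequality follows from (9) and the choice of $C_2$. By (11), every expression in Lemma 3(d) has absolute value at most $\varepsilon$. The number of these expressions is
$$E\ge\frac{k'}3\cdot\frac n{2k}\cdot\frac{\sigma q}8\ge\frac{\sigma bnk'}{1536k}.$$

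It remains to compare $E$ with $n+|X|$, using (6) and (10).

- If $b=\lfloor k/100\rfloor$, then $k\le200b\le200n^{1/3}$. So $|X|\le k^2\le100n$, while $E\ge\sigma k'n/307200\ge300n$.
- If $b=\lfloor n^{1/3}\rfloor$, then $E\ge n^{7/6}/3072$, while $n+|X|\le4n^{7/6}$.

In both cases $E\ge10^{-5}(n+|X|)$, which contradicts Lemma 3(d). $\square$

### A.4 COMPLETING THE PROOF

Consider the times $(5M)^it_0$. By Lemma 5, the median rank reaches one by $i=\lceil\log n\rceil$. If $\sigma<n^{-1/12}$, this index is also $O(\log(2/\sigma))$.

If $\sigma\ge n^{-1/12}$, Lemma 6 brings the median rank below $10^8/\sigma$ by $i=12$. Lemma 5 then brings it to one in $\lceil\log(10^8/\sigma)\rceil$ further steps.

In either case, $k(t)=1$ for some $t\le\Lambda^{O(\min\{\log n,\log(2/\sigma)\})}$. Successive blocks of $t$ maps are independent, and each has a constant product with probability at least $1/2$. Hence $\mathbb E\tau\le2t$. The event of Lemma 3 covers all policies and does not refer to a simulator, so the bound is uniform over both. $\square$

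## B PROOF OF THEOREM 2

Write $T=T^\pi$. The rewards of two branches can differ only at times $0,\dots,\tau$. Since $\Pr[\tau>t+t']\le\Pr[\tau>t]\Pr[\tau>t']$, summing over $t,t'\ge0$ gives $\mathbb E[\tau(\tau+1)]\le2T^2$. As $\tau\ge1$, we obtain $\mathbb E(\tau+1)^2\le4T^2$. This proves the first claim.

For deterministic rewards, let $V$ be the value function and put $\omega=\max V-\min V$. The on-policy reward is not constant, so $\omega>0$. Write $S^a_t$ for the states of branch $a$ and $Z_a$ for its return. The Bellman equation gives
$$Z_a-\mathbb EZ_a=\sum_{t\ge0}\gamma^{t+1}\delta^a_t,\qquad\delta^a_t=V(S^a_{t+1})-\mathbb E[V(S^a_{t+1})\mid U_0,\dots,U_{t-1}].$$
These martingale differences have conditional variances in $[p\omega^2/2,\ \omega^2/4]$. Moreover, $\delta^a_t=\delta^{a'}_t$ on the event $\{\tau<t\}$, which is determined by the earlier seeds. Therefore
$$\mathrm{Var}\,Z_a\ge\frac{\gamma^2p\omega^2}{2(1-\gamma^2)},\qquad\mathrm{Var}(Z_a-Z_{a'})\le\gamma^2\omega^2(1+T).$$
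If $\rho$ is the correlation, then $\mathrm{Var}(Z_a-Z_{a'})\ge2(1-\rho)\sqrt{\mathrm{Var}Z_a\,\mathrm{Var}Z_{a'}}$. It follows that $1-\rho\le(1+T)(1-\gamma^2)/p\le\kappa$.

Finally, test $\Sigma^\pi(s)$ against the vector of standard deviations. This shows that its largest eigenvalue is at least $(1-\kappa)\,\mathrm{tr}\,\Sigma^\pi(s)$. The other normalized eigenvalues then have total mass at most $\kappa$, so $\mathrm{Ent}\le\kappa\ln(eN/\kappa)$. $\square$

## C PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Let $\nu$ be the common row. For i.i.d. random maps with irreducible mean, the eventual coalescence classes almost surely have equal stationary masses (Friedman, 1990; see Luongo, 2026, Theorem 4.2). Almost surely, no set has $\nu$-mass $1/k$ for an integer $k\ge2$. This proves the first claim.

For $n$ independent uniform $[0,1]$ numbers, the smallest difference between the two sums of a bipartition has median $O(\sqrt n\,2^{-n})$ (Karmarkar et al., 1986). The total weight is at least $n/4$ with probability $1-o(1)$. So, with probability at least $1/2-o(1)$, some set $A$ has $\nu(A)=1/2+\beta$ with $0\le\beta\le2^{-n}$.

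Take the reward $\mathbf 1_A(s)$ and the policy that always plays action $1$. A seed contains samples $y\sim\nu(\cdot\mid A)$ and $y'\sim\nu(\cdot\mid A^c)$. Independently, it selects one of three outcomes for action $1$:

- with probability $1/2-\beta$, send $A$ to $y$ and $A^c$ to $y'$;
- with probability $1/2-\beta$, send $A$ to $y'$ and $A^c$ to $y$;
- with probability $2\beta$, send every state to $y$.

Action $2$ exchanges the first two outcomes. Every transition has law $\nu$.

Let $W_t$ be the sum of the two rewards at time $t\ge1$. It equals one unless the third outcome has occurred, so $\mathrm{Var}\,W_t\le2\beta t$. Its conditional mean given the past is constant, so the $W_t$ are uncorrelated. Hence
$$\mathrm{Var}(Z_1+Z_2)\le\frac{2\beta\gamma^2}{(1-\gamma^2)^2},\qquad\mathrm{Var}\,Z_1=\mathrm{Var}\,Z_2=\frac{(1/4-\beta^2)\gamma^2}{1-\gamma^2}.$$
Since $\beta\le1/4$, this gives $1+\mathrm{Corr}(Z_1,Z_2)\le6\beta/(1-\gamma)$. $\square$

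*Proof of Proposition 2.* All entries of $P$ lie in $[1/(2n),2/n]$. Put $\theta=2\sqrt{\ln n/n}$, and take $n$ large enough that $\theta\le1/2$. By Hoeffding's inequality, all column sums $c_y$ are within $\theta$ of one with probability at least $1-2/n$.

The matrix $Q(x,y)=P(x,y)+(1-c_y)/n$ is then doubly stochastic. The entries of $P-(1-2\theta)Q$ lie in $[0,5\theta/n]$. Thus $P=(1-2\theta)Q+2\theta Q'$, where $Q'$ is stochastic with entries at most $5/(2n)$.

By the Birkhoff–von Neumann theorem, $Q$ is the mean of a random permutation. Use that permutation with probability $1-2\theta$, and otherwise move the states independently according to $Q'$. Two distinct states merge with probability at most $5\theta/n$ in each step. Hence $\mathbb E\tau\ge n/(5\theta)$. $\square$

## D RELATED WORK

Joint returns across actions and the effective-rank criterion come from [BM]. Kaya et al. (2026) develop moment recursions when branches at different states move independently, which is a special case of Definition 1. Simulators with explicit seeds also appear in Ng & Jordan (2000). These works take the coupling as given.

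Under a fixed policy, a simulator is a grand coupling of the kind used in coupling from the past (Propp & Wilson, 1996). Grimmett & Holmes (2026, Open Problem 3.8) asked whether every grand coupling of their random matrix coalesces. Luongo (2026), the closest work to ours, answered this using the equal-mass theorem that originates with Friedman (1990). Luongo also reports a proof by Shmalo that places the exceptional matrices in finitely many hyperplanes. Corollary 1 strengthens this answer from eventual coalescence to polynomial time. Bounds for random automata, such as those of Chapuy & Perarnau (2023), concern randomly chosen maps, whereas here the maps are adversarial.

Smoothed analysis is due to Spielman & Teng (2004), and Assumption 2 follows the bounded-density model of Beier & Vöcking (2006). Lemma 4 uses the standard mass martingale of voter models, and is a finite-time counterpart of Friedman's argument. The maximal-volume basis in Lemma 6 is a barycentric spanner (Awerbuch & Kleinberg, 2008).

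## E LIMITATIONS

We do not obtain a bound polynomial in $n$, $N$ and $1/\alpha$ jointly, because the exponent contains $\log(2/\alpha)$. Whether this factor is necessary remains open. The absolute constants are large, so the theorems give no numerical guarantee at practical discount factors. The perturbation is dense, whereas the qualitative result of Luongo (2026) also covers prescribed supports. We do not treat stochastic policies, or simulators in which different branches consume a random stream at different rates.

## REFERENCES

[BM] *Beyond Marginals: Capturing Dependent Returns through Joint Moments in Distributional Reinforcement Learning.*

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

G. Chapuy and G. Perarnau. Short synchronizing words for random automata. *SODA*, 2023.

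J. Friedman. On the road coloring problem. *Proc. Amer. Math. Soc.*, 1990.

G. Grimmett and M. Holmes. Coalescence in Markov chains. arXiv:2510.13572, revised 2026.

N. Karmarkar, R. Karp, G. Lueker and A. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*, 1986.

E. Kaya, M. Ghasemi and A. Hashemi. Joint MDPs and reinforcement learning in coupled-dynamics environments. arXiv:2603.06946, 2026.

P. Luongo. On the number and sizes of coalescence classes in finite Markov chains. arXiv:2612.29619, 2026.

A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 1996.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
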